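# Generic Entanglement Entropy for an Arbitrary Group of Site Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random translation invariant state of $n$ qudits obeys the volume law of entanglement, whereas a random fully symmetric state has only logarithmic entanglement. We ask which groups of site permutations break the volume law. For fixed local dimension and every permutation group $G$, we determine, up to constant factors, the mean entanglement of a Haar random $G$-invariant vector across a uniformly random bipartition. We show that 1. the von Neumann entropy is of order $\sum_B\ln(1+|B|)$, where $B$ runs over the maximal sets of sites all of whose even permutations belong to $G$, 2. each Rényi entropy of fixed index $\alpha>1$ is instead of the order of the logarithm of the dimension of the invariant subspace, and 3. two transitive groups with invariant subspaces of equal dimension can give logarithmic and linear von Neumann entropy. In particular, every group without a 3-cycle gives a volume law across a random bipartition.

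## I. Introduction

A pure state drawn uniformly from the Hilbert space of many qudits is almost maximally entangled [1, 2]. It serves as a reference for chaotic many-body states. When the system has a symmetry, the appropriate reference is a random state in an invariant subspace.

Nakata and Murao [3] gave a lower bound on the entanglement of a random state in any subspace, and applied it to two groups that permute the sites. Translations leave the entanglement almost maximal, while the full symmetric group makes it logarithmic. They asked whether symmetry always reduces entanglement, and whether the size of the invariant subspace decides by how much.

Precise results are now available for conserved charges, abelian and non-abelian [4–6], and random symmetric states have been studied further [7]. For other permutation groups, the literature treats special families of states, constraints on maximal entanglement, and bounds from graph automorphisms [8–10]. Closest to our work, Wilson, Reilly and Holland [11] showed that symmetric ensembles of particles with two degrees of freedom can have extensive entanglement between those degrees of freedom, although their Hilbert space has polynomial dimension (see also [12]). States whose entanglement scaling depends on the Rényi index are also known [13]. We know of no result that gives the order of generic entanglement for a general permutation group.

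Here we ask which groups of site permutations break the volume law, and answer the question for a random bipartition. The only mechanism is the one already present in the symmetric group: large sets of sites that behave as identical bosons. The rest of the group can shrink the invariant subspace from exponential to polynomial dimension, but it changes the entropy by at most a constant factor. The purity bound of [3] cannot detect this, because it never exceeds twice the logarithm of the dimension. We use instead the unitaries that commute with the group, together with monogamy inequalities.

Section II fixes notation, and Section III states the results. Section IV develops the main tools, which Sections V–VII apply to four kinds of blocks of sites. Section VIII shows that these blocks account for every group and completes the proof. Section IX returns to the questions of [3], and Section X discusses what remains open.

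## II. Preliminaries

The system $\Lambda$ consists of $n\ge2$ qudits of dimension $d\ge2$. Superscripts denote reduced states, and logarithms are natural. Constants may depend on $d$, but never on $n$ or on the group.

### A. Invariant Subspaces and Bosonic Classes

Let $G$ be a subgroup of the symmetric group $\mathfrak S_n$, acting by unitaries $U_g$ that permute the qudits. Let $\mathcal K_G$ be the space of vectors fixed by all $U_g$. Its dimension and its maximally mixed state are

$$D_G=\frac1{|G|}\sum_g d^{\,\mathrm{cyc}(g)}\ge n+1,\qquad \Omega=\frac1{D_G|G|}\sum_gU_g ,$$

where $\mathrm{cyc}(g)$ counts cycles, including fixed points. Throughout, $\phi$ is a Haar random state in $\mathcal K_G$, and $A$ is an independent, uniformly random subset of $\Lambda$.

We call the orbits $B$ of the subgroup generated by the 3-cycles of $G$ the *bosonic classes* of $G$. They may be single sites. A transitive group generated by 3-cycles is alternating, so this subgroup is $\prod_B\mathrm{Alt}(B)$. We put

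$$W_G=\sum_B\ln(1+|B|),\qquad\text{so that}\qquad \ln(n+1)\le W_G\le n\ln 2 .$$

If $|B|>d$, there is no antisymmetric state on $B$, so every vector of $\mathcal K_G$ is fully symmetric on $B$.

The *type* of a string is the list of its numbers of occurrences of the $d$ letters.

### B. Entropies

We write $E^\alpha_A(\phi)$ for the Rényi entropy of index $\alpha$ of $\phi^A$, and $E_A=E^1_A$ for the von Neumann entropy. We use strong subadditivity, its form $S(Y|X)+S(Y|X')\ge0$ for disjoint systems (weak monotonicity), and the following facts.

**(F1)** The conditional entropy of a mixture $\sum_j p_j\rho_j$ lies between the average of the conditional entropies and that average plus the Shannon entropy of $p$. Also $|S(Y|X)|\le\ln\dim Y$, and $S(Y|X)$ is continuous in trace norm with a modulus depending only on $\dim Y$ [14].

**(F2)** If $Z,Z'$ are the outcomes of projective measurements $\{P_z\},\{P'_{z'}\}$ on one system, and $X,X'$ are two further disjoint systems, then [15]
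$$S(Z|X)+S(Z'|X')\ge-\ln\max_{z,z'}\|P_zP'_{z'}\|^2 .$$

**(F3)** The relative entropy of two states satisfies [16]
$$D(\rho\|\sigma)=\int_1^\infty\Big[\gamma^{-1}\operatorname{Tr}(\rho-\gamma\sigma)_++\gamma^{-2}\operatorname{Tr}(\sigma-\gamma\rho)_+\Big]d\gamma .$$

Let $Z_Y$ be the outcome of measuring $Y\subset\Lambda$ in the computational basis. Since $\Omega$ commutes with the Fourier transform applied to every site, (F2) gives, for disjoint $Y,X,X'$,
$$S(Z_Y|X)_\Omega+S(Z_Y|X')_\Omega\ge|Y|\ln d. \tag{1}$$

## III. Generic Entanglement with an Arbitrary Permutation Symmetry

**Theorem 1.** *For every $d\ge2$ there are $c_d,C_d>0$ such that, for all $n\ge2$, all $G\le\mathfrak S_n$ and all $0\le\alpha\le1$,*
$$c_dW_G\le\mathbb E_{A,\phi}\,E^\alpha_A(\phi)\le d\,W_G. \tag{2}$$
*The upper bound holds for every state of $\mathcal K_G$ and every bipartition. Moreover, for every $\epsilon>0$,*
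$$\mathrm{Prob}_{A,\phi}\big[\,|E_A-\mathbb EE_A|>\epsilon\,\mathbb EE_A\big]\le\frac{C_d}{\epsilon^2W_G}. \tag{3}$$

Since $W_G\ge\ln(n+1)$, the right side of (3) tends to zero uniformly in the group. Above $\alpha=1$ a different law holds.

**Theorem 2.** *Let $\theta=\log_d\frac{2d}{d+1}$. For all $G\le\mathfrak S_n$ and $\alpha>1$,*
$$\tfrac12(\theta\ln D_G-\ln2)\le\mathbb E_{A,\phi}\,E_A^\alpha(\phi)\le\frac{\alpha}{\alpha-1}(1+\ln D_G).$$

*Proof of Theorem 2.* The operator $\operatorname{Tr}_{\bar A}U_g$ is a permutation operator times $d^{\,j}$, where $j$ counts the cycles of $g$ that avoid $A$. The cycles avoid $A$ independently, each with probability at most $1/2$. By the triangle inequality and Jensen's inequality,
$$\mathbb E_A\|\Omega^A\|\le\frac1{D_G|G|}\sum_g\Big(\frac{d+1}2\Big)^{\mathrm{cyc}(g)}=\frac1{D_G|G|}\sum_g\big(d^{\,\mathrm{cyc}(g)}\big)^{1-\theta}\le D_G^{-\theta}.$$
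The proof of Theorem 2 in [3] shows that
$$\mathbb E_\phi\operatorname{Tr}(\phi^A)^2=\frac{D_G}{D_G+1}\Big[\operatorname{Tr}(\Omega^A)^2+\operatorname{Tr}(\Omega^{\bar A})^2\Big]. \tag{4}$$
The mean purity is therefore at most $2D_G^{-\theta}$, and
$$\mathbb EE_A\ge\mathbb EE^2_A\ge\theta\ln D_G-\ln2. \tag{5}$$
The lower bound follows from $E^\alpha_A\ge E_A^\infty\ge E_A^2/2$.

The vector $|0\cdots0\rangle$ lies in $\mathcal K_G$, and $\|\phi^A\|\ge|\langle0\cdots0|\phi\rangle|^2$. The negative logarithm of this overlap has mean $\sum_{j<D_G}1/j\le1+\ln D_G$. The upper bound follows from $E_A^\alpha\le\frac\alpha{\alpha-1}E_A^\infty$. ∎

The lower bound of [3] is the negative logarithm of (4). Since $\Omega\ge|0\cdots0\rangle\langle0\cdots0|/D_G$, it is at most $2\ln D_G$. For Theorem 1 we will instead bound from below
$$s_G:=\mathbb E_A\,S(\Omega^A).$$

## IV. Entropy of a System of Blocks

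A *block* is a nonempty set $\Sigma\subset\Lambda$ such that each translate $g\Sigma$ equals $\Sigma$ or is disjoint from it. Let $H_\Sigma$ be the group induced on $\Sigma$ by its setwise stabilizer. A *system* is a $G$-invariant family of pairwise disjoint blocks. It need not cover $\Lambda$.

### A. Reduction to One Block

**Lemma 1.** *If a unitary $u$ on a block $\Sigma$ commutes with $H_\Sigma$, then $\Omega$ commutes with the product of the copies $U_guU_g^\dagger$, one on each translate of $\Sigma$. Consequently:*

*(a) if $\Sigma$ belongs to a system, $Y\subset\Sigma$, and $X$ is a union of other members, then $(u\Omega u^\dagger)^{YX}$ and $\Omega^{YX}$ differ by a unitary on $X$;*

*(b) $\langle0\cdots0|\Omega^\Sigma|0\cdots0\rangle\le1/D_{H_\Sigma}$.*

*Proof.* The copy on $g\Sigma$ depends only on the set $g\Sigma$, because $u$ commutes with $H_\Sigma$. Conjugation by $G$ permutes the copies, so their product commutes with $\Omega$. Applying $u$ to $\Omega$ is thus the same as applying the inverses of the other copies, which gives (a).

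For (b), take $u$ arbitrary on $\mathcal K_{H_\Sigma}$ and equal to the identity on its complement. Since $\Omega^\Sigma$ commutes with all such $u$, it is a scalar on $\mathcal K_{H_\Sigma}$, which contains $|0\cdots0\rangle$. ∎

We say that a member $\Sigma$ of a system has *$k$-yield $w$* if there are random sets $Y_1,\dots,Y_k\subset\Sigma$, independent of $A$, such that
$$\frac1k\sum_{a=1}^k\mathbb E\,S(A\cap Y_a|X_a)_\Omega\ge w$$
for all pairwise disjoint, possibly empty, unions $X_1,\dots,X_k$ of other members.

**Lemma 2.** *If each member $\Sigma$ of a system has $k$-yield $w_\Sigma$, then $s_G\ge k^{-1}\sum_\Sigma w_\Sigma$.*

*Proof.* For a fixed set $Y$, weak monotonicity gives
$$S(A)+S(A\triangle Y)\ge S(A\cap Y)+S(Y\setminus A).$$
Taking expectations, we get $s_G\ge\mathbb E\,S(A\cap Y)$.

Order the members and colour them independently and uniformly with $k$ colours. Fix a colour $a$. Let $Y$ be the union of the sets $Y_a^\Sigma$ over members of that colour, and let $X_a^\Sigma$ be the union of the members of that colour preceding $\Sigma$. The colour of $\Sigma$ is independent of $X_a^\Sigma$, so the chain rule and strong subadditivity give
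$$s_G\ge\frac1k\sum_\Sigma\mathbb E\,S(A\cap Y_a^\Sigma|X_a^\Sigma).$$
Now average over $a$. ∎

### B. Random Phases

From now on $k=2^{13}$. Our main tool says that, for most of $k$ disjoint observers, known random phases raise the entropy almost as much as dephasing does.

**Lemma 3.** *Let $\rho$ be a state on $\Sigma X_1\cdots X_k$, and let $A_1,\dots,A_k$ be disjoint subsystems of $\Sigma$, each of dimension at most $e^L$. Let $\{P_t\}$ be a projective measurement on $\Sigma$, and let $V=\sum_tz_tP_t$ with independent uniform phases $z_t$. Put $\rho_V=V\rho V^\dagger$ and $\bar\rho=\sum_tP_t\rho P_t$. Then*
$$\frac1k\sum_a\Big[S(A_a|X_a)_{\bar\rho}-\mathbb E_V\,S(A_a|X_a)_{\rho_V}\Big]\le\frac L{32}+11 .$$

*Proof.* Let $\rho_{V,a}$ and $\bar\rho_a$ be the marginals on $A_aX_a$. Let $Q_{V,a}$ project onto the positive part of $\rho_{V,a}-k\bar\rho_a$, so that $\operatorname{Tr}Q_{V,a}\bar\rho_a\le1/k$. We first show that the numbers $e_a=\mathbb E\operatorname{Tr}(\rho_{V,a}-k\bar\rho_a)_+$ satisfy
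$$\sum_ae_a\le\sqrt{2k}. \tag{6}$$

Let $\Psi$ purify $\rho$. Put $\Psi_t=P_t\Psi$ and $\Phi=\sum_t|t\rangle\otimes\Psi_t$, a unit vector. With $|\zeta\rangle=\sum_t\bar z_t|t\rangle$, define
$$\Delta_a=\mathbb E\big[|\zeta\rangle\langle\zeta|\otimes Q_{V,a}\big]-I\otimes\mathbb E\,Q_{V,a}.$$
Both terms lie between $0$ and $I$, so $\|\Delta_a\|\le1$. Also
$$e_a\le\mathbb E\operatorname{Tr}Q_{V,a}(\rho_{V,a}-\bar\rho_a)=\langle\Phi|\Delta_a|\Phi\rangle .$$

The operator entries of $\Delta_a$ are $\Delta_a^{tt}=0$ and $\Delta^{ts}_a=\mathbb E[\bar z_tz_sQ_{V,a}]$ for $t\ne s$. The functions $\bar z_tz_s$ with $t\neq s$ are orthonormal, so Bessel's inequality gives
$$\sum_{t,s,r}\|\Delta_a^{ts}\Psi_r\|^2\le\sum_r\mathbb E\|Q_{V,a}\Psi_r\|^2=\mathbb E\operatorname{Tr}Q_{V,a}\bar\rho_a\le\frac1k .$$
For $a\ne a'$, the entries of $\Delta_a$ commute with those of $\Delta_{a'}$. By Cauchy–Schwarz,
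$$|\langle\Phi|\Delta_a\Delta_{a'}|\Phi\rangle|=\Big|\sum_{t,s,r}\big\langle\Delta_{a'}^{rs}\Psi_t\,\big|\,\Delta_a^{ts}\Psi_r\big\rangle\Big|\le\frac1k .$$
Hence $\|\sum_a\Delta_a\Phi\|^2\le2k$, which proves (6).

The marginal on $X_a$ does not depend on $V$. The bracket in the statement therefore equals $\mathbb E\,D(\rho_{V,a}\|\bar\rho_a)$, which is at most $\mathbb E\,D(\rho_{V,a}\|\sigma_a)$ for any state $\sigma_a$. Choose
$$\sigma_a=\frac12\bar\rho_a+\frac12\,\frac{I}{\dim A_a}\otimes\rho^{X_a},$$
so that $\rho_{V,a}\le2e^{2L}\sigma_a$. The second term of (F3) contributes at most $1$. In the first term, the range $\gamma\le2k$ contributes at most $\ln2k$. The integrand vanishes for $\gamma\ge 2e^{2L}$, and the remaining range contributes at most $2Le_a$ in expectation. The average over $a$ is thus at most $1+\ln2k+2L\sqrt{2/k}\le 11+L/32$. ∎

**Lemma 4.** *Let $\rho$ be a state on $\Sigma X_1\cdots X_k$, where $\Sigma$ is a set of qudits whose basis strings are partitioned into cells of size at most $h$. Assume, for all $Y\subset\Sigma$ and $a\ne a'$, that*

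*(i) $S(Y|X_a)$ is unchanged by every diagonal unitary on $\Sigma$ that is constant on cells;*

*(ii) $S(Z_Y|X_a)+S(Z_Y|X_{a'})\ge|Y|\ln d$.*

*Let $J$ be chosen uniformly among $k$ disjoint subsets of $\Sigma$ of size $y=\lfloor|\Sigma|/k\rfloor$. Then*
$$\frac1k\sum_a\mathbb E\,S(A\cap J|X_a)_\rho\ge\frac7{32}\,y\ln d-11-\ln h .$$

*Proof.* Call the subsets $J_1,\dots,J_k$. Apply Lemma 3, with the projections onto the cells, to each cyclic shift of $(A\cap J_1,\dots,A\cap J_k)$. By (i), replacing $\rho$ with $\bar\rho$ raises the left side by at most $\frac1{32}y\ln d+11$.

Let $\mathcal D$ be complete dephasing of $\Sigma$. Then $\mathcal D\bar\rho=\mathcal D\rho$, and the pinching inequality gives $\bar\rho\le h\,\mathcal D\bar\rho$. By data processing,
$$S(Z_Y|X_a)_\rho-S(Y|X_a)_{\bar\rho}=D\big(\bar\rho^{YX_a}\big\|(\mathcal D\bar\rho)^{YX_a}\big)\le\ln h .$$
By (ii), the average of $S(Z_Y|X_a)_\rho$ over $a$ is at least $\frac12|Y|\ln d$. Finally, $\mathbb E|A\cap J|=y/2$. ∎

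### C. Four Kinds of Blocks

Let $m_0\ge\max(7,d)$ be a sufficiently large constant depending only on $d$. We consider the following blocks $\Sigma$.

- *Small blocks:* $2\le|\Sigma|\le m_0$.
- *Large classes:* bosonic classes of $G$ with more than $m_0$ sites.
- *Thin blocks:* $|\Sigma|>m_0$ and $\ln|H_\Sigma|\le|\Sigma|/(16k)$.
- *Long grids:* $\Sigma$ is an array of $b$ rows and $l$ columns, with $l>m_0$ and $b\ge l^{10}$, and $H_\Sigma$ is a transitive subgroup of $\mathfrak S_b\times\mathfrak S_l$ permuting rows and columns.

## V. Entropy of Small Blocks

**Proposition 1.** *For any $m_0$ there are an integer $k'$ and $w_0>0$, depending only on $d$ and $m_0$, such that every small block has $k'$-yield $w_0$.*

*Proof.* We first show that most $\Omega^{\Sigma X_a}$ are nearly separable, by the measurement argument of Brandão and Harrow [17]. Put $q=d^{|\Sigma|}$ and measure $X_1,\dots,X_{k'}$ in turn. Given the outcomes $z$ before step $a$, write
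$$\Delta_z=\Omega_z^{\Sigma X_a}-\Omega_z^\Sigma\otimes\Omega_z^{X_a}=\sum_{\mu=1}^{q^2}F_\mu\otimes\Delta_{z,\mu},$$
where the $F_\mu$ are Hermitian and Hilbert–Schmidt orthonormal. Some $\mu$ satisfies $\|\Delta_{z,\mu}\|_1\ge q^{-5/2}\|\Delta_z\|_1$. Measure $X_a$ in an eigenbasis of this $\Delta_{z,\mu}$.

By Pinsker's inequality, the new outcome has conditional mutual information at least $\frac12q^{-5}\mathbb E\|\Delta_z\|_1^2$ with $\Sigma$. These informations sum to at most $\ln q$. So, on average over $a$, the state $\Omega^{\Sigma X_a}$ is within $(2q^5\ln q/k')^{1/2}$ of a separable state in trace norm.

Let $u$ be Haar random among the unitaries that commute with all permutations of $\Sigma$, and let $i\in\Sigma$ be uniform. For a pure state $\psi$ on $\Sigma$, put $e(\psi)=\mathbb E\,S((u\psi u^\dagger)^i)$. This is positive as soon as some $u\psi$ is not a product over the sites. If $\psi$ is a product, rotate all sites equally so that no amplitude vanishes, and then reverse the sign of $|0\cdots0\rangle$. The result is not a product. By compactness, $e(\psi)\ge e_0>0$ for all $\psi$ and all sizes from $2$ to $m_0$.

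By concavity, $\mathbb E_{u,i}S(i|X)_{u\sigma u^\dagger}\ge e_0$ for every separable $\sigma^{\Sigma X}$. For large $k'$, Lemma 1(a) and (F1) then give $\frac1{k'}\sum_a\mathbb E_iS(i|X_a)_\Omega\ge e_0/2$. Take $Y_a=\{i\}$ and $w_0=e_0/4$. ∎

## VI. Entropy of Large Bosonic Classes

**Proposition 2.** *A large class $B$ has $2$-yield $\frac1{10}\ln(1+|B|)$.*

*Proof.* Put $b=|B|$; asymptotic notation refers to $b\to\infty$. Take $Y_1=Y_2=B$, and write $Y=A\cap B$. The sum $S(Y|X_1)+S(Y|X_2)$ is always nonnegative. It suffices to bound it below by $(\frac14-o(1))\ln b$ when $b/3\le|Y|\le2b/3$, an event of probability $1-o(1)$.

By Lemma 1, $\Omega^B$ is maximally mixed on the symmetric subspace. This subspace has one basis vector for each of the $Q=\binom{b+d-1}{d-1}$ types. Order the types by their fraction $\nu$ of zeros. Cut the list into $r=\lfloor b^{1/4}\rfloor$ consecutive bins of size $\lfloor Q/r\rfloor$, adding the remainder to the last bin. Let $\tau$ be the measured bin.

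Distribute the types into $\lfloor Q/r\rfloor$ sets, each containing one type from every bin and at most one extra type. Let $u$ be the direct sum of the Fourier transforms on these sets. The bin projections satisfy $\|P_\tau uP_{\tau'}\|\le2/\sqrt r$. By (F2) and Lemma 1(a),
$$S(\tau|X_1)+S(\tau|X_2)\ge\ln(r/4). \tag{7}$$

Each of $Y$ and $B\setminus Y$ can guess $\tau$ from its own fraction of zeros. Indeed, every value of $\nu$ has probability at most $d/b$, so $\nu$ lies within $b^{-3/8}$ of an end of a bin with probability $O(b^{-1/8})$. By Chebyshev's inequality, the fraction of zeros in either part differs from $\nu$ by more than $b^{-3/8}$ with probability $O(b^{-1/4})$. The guesses $\tau_1$ from $Y$ and $\tau_2$ from $B\setminus Y$ thus equal $\tau$ with probability $1-o(1)$. By Fano's inequality, $S(\tau|\tau_2)+S(\tau_2|\tau_1)=o(\ln b)$.

Data processing now gives
$$S(Y|X_a)-S(Y|X_a\tau_2)=I(Y:\tau_2|X_a)\ge S(\tau|X_a)-S(\tau|\tau_2)-S(\tau_2|\tau_1).$$
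Add these inequalities for $a=1,2$. Weak monotonicity, applied for each value of $\tau_2$, and (7) finish the proof. ∎

## VII. Entropy of Thin Blocks and Long Grids

**Proposition 3.** *A thin block or a long grid $\Sigma$ has $k$-yield $|\Sigma|/(32k^2)$.*

For a grid we need to know that the columns can be told apart.

**Lemma 5.** *Measure a long grid of $\Omega$ in the computational basis. The probability $\eta$ that some two columns have the same type is at most $1/64$.*

*Proof.* Any two columns $C,C'$ are blocks and are translates of each other. By Schur–Weyl duality, the space of a column is $\bigoplus_\lambda V_\lambda\otimes M_\lambda$, with $\mathfrak S_b$ acting on $V_\lambda$. Put $m_\lambda=\dim M_\lambda$. The projection $P_t$ onto a type $t$ acts only on $M_\lambda$, where its rank is the Kostka number $K_{\lambda t}$. These numbers decrease along the dominance order of types. Hence $K_{\lambda t}\le K_{\lambda t_*}$, where $t_*$ is a type whose entries differ by at most one.

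Let $u=\bigoplus_\lambda I\otimes u_\lambda$ with independent Haar unitaries $u_\lambda$. By Lemma 1, $\Omega^{CC'}$ commutes with $u\otimes u$. The average of $\sum_tP_t\otimes P_t$ under conjugation by $u\otimes u$ has, in the sector $(\lambda,\lambda')$, the eigenvalues
$$\sum_t\frac{K_{\lambda t}K_{\lambda't}}{m_\lambda m_{\lambda'}}\quad(\lambda\ne\lambda'),\qquad \sum_t\frac{K_{\lambda t}(K_{\lambda t}\pm1)}{m_\lambda(m_\lambda\pm1)}\quad(\lambda=\lambda'),$$
where the minus sign occurs only if $m_\lambda>1$. Each is at most $2K_{\lambda t_*}/m_\lambda$, and $K_{\lambda t_*}/m_\lambda$ is the eigenvalue of $\mathbb E\,uP_{t_*}u^\dagger$ in the sector $\lambda$. Therefore
$$\mathrm{Prob}[t_C=t_{C'}]\le2\,\mathrm{Prob}[t_C=t_*]. \tag{8}$$

By the formula for $\Omega$, the measured string can be generated as follows. Choose $g\in G$ with probability proportional to $d^{\,\mathrm{cyc}(g)}$, and give its cycles independent uniform letters. Let $j$ be the number of cycles that meet $\Sigma$. Lemma 1(b) says that $\mathbb E\,d^{-j}\le1/D_{H_\Sigma}$. For large $m_0$,
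$$D_{H_\Sigma}\ge\frac1{l!}\binom{b+d^l-1}{b}\ge\frac{2^{l^{10}}}{l!},\qquad\text{so}\qquad \mathrm{Prob}[j\le l^9]\le d^{\,l^9}\,l!\,2^{-l^{10}}.$$

The first positive power of $g$ that preserves $\Sigma$ acts on it as some $(\pi,\sigma)\in\mathfrak S_b\times\mathfrak S_l$, with exactly $j$ cycles. Over each cycle of $\pi$ lie at most $l$ of them, and at least one of those meets $C$. So if $j>l^9$, at least $l^8$ cycles of $g$ meet $C$.

Condition on such a $g$, and on which of the cycles meeting $C$ receive a letter in $\{0,1\}$. Suppose there are $j'$ of them. By Erdős's theorem [18], a sum of $j'$ independent fair bits with positive coefficients takes any given value with probability at most $2^{-j'}\binom{j'}{\lfloor j'/2\rfloor}\le(j'+1)^{-1/2}$. This applies to the number of zeros in $C$. Since $j'$ is binomial, $\mathbb E(j'+1)^{-1}\le d/l^8$. A union bound in (8) gives
$$\eta\le l^2\big(\sqrt d\,l^{-4}+d^{\,l^9}\,l!\,2^{-l^{10}}\big),$$
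which is at most $1/64$ for large $m_0$. ∎

*Proof of Proposition 3.* For a thin block, apply Lemma 4 to $\Omega$, taking as cells the orbits of $H_\Sigma$ on strings. Its assumptions are Lemma 1(a) and (1). With $Y_a=J$, the yield is at least
$$\frac7{32}\Big\lfloor\frac{|\Sigma|}k\Big\rfloor\ln2-11-\frac{|\Sigma|}{16k},$$
which suffices for large $m_0$.

For a long grid, colour the rows independently and uniformly with $k$ colours. Choose $J$ uniformly among $k$ disjoint sets of $y=\lfloor l/k\rfloor$ columns. Let $Y_a$ consist of the sites in rows of colour $a$ and columns of $J$. Put $A_a=A\cap Y_a$ and $L=\max_a|Y_a|\ln d$. For large $m_0$,
$$\mathbb EL\le(b/k+\sqrt b)\,y\ln d\le(2b/k)\,y\ln d .$$
Write $f(\rho)=\frac1k\sum_aS(A_a|X_a)_\rho$. We dephase $\Omega$ on $\Sigma$ in three steps, and then treat the rows one at a time.

*Step 1.* Let $\rho_1$ be $\Omega$ dephased according to the $H_\Sigma$-orbit of the string. Lemmas 1(a) and 3 give $f(\Omega)\ge f(\rho_1)-L/32-11$.

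*Step 2.* Let $\rho_2$ be $\rho_1$ dephased according to the ordered list of column types. It is a mixture of $(b+1)^{dl}$ conjugates of $\rho_1$ by products of diagonal single-site unitaries. By (F1), $f(\rho_1)\ge f(\rho_2)-dl\ln(b+1)$.

*Step 3.* Let $\rho_3$ be $\rho_2$ dephased according to the multiset of rows. If the column types are distinct, two strings with the same orbit and the same list of column types differ only by a permutation of rows. So $\rho_2$ and $\rho_3$ have a common component of weight $1-\eta$. By (F1) and Lemma 5, $f(\rho_2)\ge f(\rho_3)-L/32-\ln2$.

*Step 4.* We claim that Lemma 4 applies to $\rho_3$ on any one row, with $h=1$, when the conditioning systems are disjoint unions of other rows and other members of the system.

For every diagonal unitary $v$ on a row, $\rho_3$ commutes with $v^{\otimes b}$. This gives (i).

For (ii), note that $\rho_3$ is a mixture of conjugates of $\Omega$ by products of diagonal unitaries, each acting on one row or on one other member. For Step 1 this follows from Lemma 1, and Step 3 is the average over $v^{\otimes b}$ with independent uniform phases in $v$. Such conjugations do not change the entropies in (1). Concavity then gives (ii).

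Expand $S(A_a|X_a)$ by the chain rule over rows, conditioning also on all earlier rows of colour $a$, as in Lemma 2. Lemma 4 gives
$$\mathbb Ef(\rho_3)\ge\frac bk\Big(\frac7{32}\,y\ln d-11\Big).$$
Combining the four steps,
$$\mathbb Ef(\Omega)\ge\frac bk\Big(\frac3{32}\,y\ln d-11\Big)-dl\ln(b+1)-12\ge\frac{bl}{32k^2}$$
for large $m_0$. ∎

## VIII. From Blocks to Arbitrary Groups

The arguments of this section are of a standard kind in permutation group theory; compare the bounds for quasiprimitive groups in [19] and the orbit counts in [20]. We use Maróti's theorem [21]: a primitive group of degree $t$ that does not contain $\mathrm{Alt}(t)$ has order less than $50\,t^{\sqrt t}$. We also use that, for $b\ge7$, the subgroups of index $b$ in $\mathrm{Alt}(b)$ are the point stabilizers.

Call a transitive group *bosonic* if its bosonic classes have size at least $7$. In such a group, $T=\prod_B\mathrm{Alt}(B)$ is a minimal normal subgroup with trivial centralizer. Hence every nontrivial normal subgroup contains $T$.

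**Lemma 6.** *A transitive group of degree at least $2$ that is not bosonic has a small block, a thin block, or a long grid.*

*Proof.* Take a block $\Sigma$ of least size $m\ge2$ such that $H=H_\Sigma$ is not bosonic. Blocks of $H$ are blocks of the original group, with the same induced groups. We may assume $m>m_0$.

Suppose first that every nontrivial normal subgroup of $H$ is transitive. Then $H$ acts faithfully and primitively on a partition of $\Sigma$ into $t\ge2$ maximal proper blocks, possibly singletons. If $t\le6$, or if the image does not contain $\mathrm{Alt}(t)$, then $|H|\le720\,m^{\sqrt m}$. Otherwise $t<m$, since $H$ is not bosonic. The normal subgroup $\mathrm{Alt}(t)$ is transitive on $\Sigma$, so $\mathrm{Alt}(t-1)$ has a subgroup of index $m/t>1$. This forces $m/t\ge t-1$, and so $|H|\le t!\le m^{\sqrt m}$. In all cases $\Sigma$ is thin for large $m_0$.

Otherwise $H$ has an intransitive minimal normal subgroup $M$, a direct product of isomorphic simple groups. Each orbit $C$ of $M$ is a proper block of size $b\ge2$, so $H_C$ is bosonic. The image of $M$ in $H_C$ contains the subgroup $T$ of $H_C$. This image is a product of nonabelian simple groups in which $T$ is normal with trivial centralizer, so it equals $T$. As it is transitive, it is $\mathrm{Alt}(C)$, and $b\ge7$.

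Thus exactly one simple factor of $M$ acts nontrivially on each $C$. The supports of the factors are disjoint and are permuted by $H$, so they are blocks. Let $\Sigma_1$ be the support of a factor $M_1$, and call the $l$ orbits of $M_1$ in it columns. We have $l\ge2$, since otherwise $H$ would contain $\mathrm{Alt}(C)$. Each subgroup of index $b$ in $M_1$ fixes one site of each column, and these sites form a row. The stabilizer of $\Sigma_1$ normalizes $M_1$, so $H_{\Sigma_1}\le\mathfrak S_b\times\mathfrak S_l$.

Transpose if necessary so that $l\le b$. If $l\le m_0$, a row is a small block. If $l>m_0$ and $b\ge l^{10}$, then $\Sigma_1$ is a long grid. In the remaining case $\ln(b!\,l!)\le20\,b\ln l$, so $\Sigma_1$ is thin for large $m_0$. ∎

**Lemma 7.** *Every $G\le\mathfrak S_n$ has a system of small blocks, thin blocks and long grids, covering some number $n_1$ of sites, such that*
$$W_G\le5n_1+9W'+1,$$
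*where $W'$ is the sum of $\ln(1+|B|)$ over the large classes of $G$.*

*Proof.* For an orbit $O$ of $G$ on sites, let $N_O$ be the kernel of the action on $O$. Call $O$ *heavy* if the induced group $G/N_O$ has bosonic classes of size greater than $m_0$, and let $T_O$ be the product of their alternating groups.

An orbit of size at least $2$ that is not heavy contains a block of a required kind. This is either a class of the induced group, of size between $7$ and $m_0$, or the block given by Lemma 6. Its translates cover the orbit, and we put them in the system.

Call a heavy orbit *genuine* if $T_O$, extended by the identity outside $O$, is contained in $G$. The genuine orbits are exactly those made of large classes of $G$. We need two observations.

1. *If a heavy orbit $O$ is not genuine, then $N_{O'}\le N_O$ for some orbit $O'\neq O$.* Otherwise the image on $O$ of each $N_{O'}$, $O'\ne O$, contains $T_O$. This property passes to intersections of normal subgroups, because $N\cap N'\supset[N,N']$ and $[T_O,T_O]=T_O$. The elements supported on $O$ would then include $T_O$.

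2. *Heavy orbits with equal kernels are isomorphic $G$-sets.* Indeed, $T_O$ is the unique minimal normal subgroup of $G/N_O$. The sites of $O$ correspond equivariantly to the subgroups of index $b$ in its simple factors $\mathrm{Alt}(b)$.

Among the fixed points and the non-genuine heavy orbits, pair off isomorphic orbits for as long as possible. An isomorphism $\beta$ gives small blocks $\{i,\beta(i)\}$, which we add to the system. There remain at most one fixed point and a family $\mathcal R$ of non-genuine heavy orbits with distinct kernels.

Starting from $O\in\mathcal R$, apply observation 1 repeatedly. The kernel decreases strictly as long as we stay in $\mathcal R$. We therefore reach an orbit $O'\notin\mathcal R$ with $N_{O'}\le N_O$, and we assign $O$ to it. This $O'$ is not a fixed point, so it is covered by the system or is genuine.

Suppose a normal subgroup $N$ lies in the kernels of several orbits $O\in\mathcal R$, and fix a chief series of $G/N$. The first term not contained in $N_O/N$ gives a factor that is $G$-isomorphic to $T_O$, with centralizer $N_O$ in $G$. Distinct orbits thus give distinct factors, and $\prod_O|T_O|$ divides $|G/N|$. Write $v_2$ for the exponent of $2$ in an integer. Since $v_2(b!/2)\ge b/4$ for $b\ge7$,
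$$\sum_O|O|\le4\,v_2(|G/N|).$$

If $O'$ is covered, take $N=N_{O'}$. Then $|G/N|$ divides $|O'|!$, so the orbits assigned to $O'$ have at most $4|O'|$ sites. If $O'$ is genuine with $m'$ classes, take $N=N_{O'}T_{O'}$, noting that $T_{O'}$ acts trivially outside $O'$. Then $|G/N|$ divides $2^{m'}m'!$, so the assigned orbits have at most $8m'$ sites.

There are at most $W'/\ln2$ large classes. Hence at most $5n_1+8W'/\ln2+1$ sites lie outside them, and each contributes at most $\ln2$ to $W_G$. ∎

*Proof of Theorem 1.* For a class with $|B|>d$, the reduced state on $A\cap B$ is supported on the symmetric subspace, of dimension at most $(1+|B|)^d$. For $|B|\le d$ we have $d^{|B|}\le(1+|B|)^d$. So $\Omega^A$ has rank at most $e^{dW_G}$, and its support contains that of every $\phi^A$. This proves the upper bound.

Fix $m_0$ large enough for Propositions 2 and 3 and Lemma 6, and then take $k'$ from Proposition 1. Apply Lemma 2 separately to three systems: the small blocks of Lemma 7, its other blocks, and the large classes. Averaging the three bounds gives $s_G\ge c(n_1+W')$ with $c>0$. Since $W_G\ge\ln3>1$, Lemma 7 yields $s_G\ge c'W_G$ with $c'>0$.

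By monotonicity of relative entropy,
$$S(\Omega^A)-\mathbb E_\phi E_A(\phi)=\mathbb E_\phi D(\phi^A\|\Omega^A)\le\ln D_G .$$
Together with (5), this gives
$$c'W_G\le(1+\theta^{-1})\,\mathbb EE_A+\theta^{-1}\ln2 .$$
The lower bound for $\alpha=1$ follows once $W_G$ exceeds a constant. Only finitely many pairs $(n,G)$ remain, because $W_G\ge\ln(n+1)$. For each of them $\mathbb EE_A>0$ by continuity, since $\mathcal K_G$ contains a GHZ state. For $\alpha<1$, use $E_A^\alpha\ge E_A$.

It remains to prove (3). For fixed $\phi$, the function $f(A)=E_A(\phi)$ is nonnegative and submodular, with increments at most $\ln d$ in absolute value. We use the self-bounding property of such functions [22]. If $P\subset A$ or $P\subset\bar A$, submodularity gives
$$\sum_{i\in P}\big[f(A)-f(A\triangle\{i\})\big]\le f(A)-f(A\triangle P)\le f(A).$$
So the Efron–Stein inequality gives
$$\operatorname{Var}_Af\le\tfrac12\,\mathbb E\sum_i\big[f(A)-f(A\triangle\{i\})\big]_+^2\le\ln d\cdot\mathbb E_Af\le d^2W_G .$$

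For fixed $A$, the entanglement entropy is $\sqrt8\ln R$-Lipschitz in $\phi$ when the subsystem has dimension $R\ge3$ [2, Lemma III.2]. By the support bound above, $\mathbb E_Af$ is $\sqrt8\,dW_G$-Lipschitz on the unit sphere of $\mathcal K_G$. The Poincaré inequality on the sphere bounds its variance by $8d^2W_G^2/D_G$, which is at most $8d^2W_G$ since $W_G\le n<D_G$. The total variance is thus at most $9d^2W_G$. Chebyshev's inequality and (2) give (3). ∎

## IX. Does the Size of the Invariant Subspace Determine Generic Entanglement?

For site permutations and random bipartitions, Theorem 2 says that it does, up to constant factors, for each Rényi index above $1$. For the von Neumann entropy it does not.

Take $n=ab$ qubits in $b$ sets of $a$ sites. Let $G=\mathfrak S_a\wr\mathfrak S_b$ permute the sets and the sites within each set. This group is transitive, and $D_G=\binom{a+b}{a}$ is symmetric in $a$ and $b$. However, $W_G=b\ln(1+a)$ for $a\ge3$, and $W_G=n\ln2$ for $a=2$. The two theorems give the following orders of magnitude.

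| Group | Rényi entropy, fixed $\alpha>1$ | von Neumann entropy |
|---|---|---|
| Translations | $n$ | $n$ |
| $\mathfrak S_2\wr\mathfrak S_{n/2}$ | $\ln n$ | $n$ |
| $\mathfrak S_{\sqrt n}\wr\mathfrak S_{\sqrt n}$ | $\sqrt n$ | $\sqrt n\,\ln n$ |
| $\mathfrak S_{n/2}\wr\mathfrak S_2$ | $\ln n$ | $\ln n$ |
| $\mathfrak S_n$ | $\ln n$ | $\ln n$ |

The second and fourth groups have invariant subspaces of exactly the same dimension.

Theorem 1 also gives a criterion for the volume law. If $G$ has $m$ bosonic classes, then $m\ln2\le W_G\le m\ln(1+n/m)$. Hence, for fixed $d$ and any sequence of groups,
$$\mathbb EE_A=o(n)\quad\Longleftrightarrow\quad m=o(n).$$
A group without 3-cycles has $m=n$, and so obeys the volume law across a random bipartition.

Finally, if $G\le G'$, the classes of $G$ refine those of $G'$, so $W_{G'}\le W_G$. Imposing more permutation symmetry therefore cannot increase the mean entropy by more than the factor $d/c_d$. Up to this factor, and within our setting, this answers the other question of [3] as well.

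## X. Summary and Discussions

For fixed local dimension, we have found the order of generic entanglement across a random bipartition for every group of site permutations. The von Neumann entropy and the lower Rényi entropies are governed by the 3-cycles of the group. The higher Rényi entropies are governed by the dimension of the invariant subspace.

The randomness of the bipartition is essential. For $\mathfrak S_2\wr\mathfrak S_{n/2}$, a cut that splits no pair has entropy $O(\ln n)$. We do not know whether the least entangled bisection has entropy of order $\ln D_G$ for every transitive group.

Our constant $c_d$ is very small and comes partly from a compactness argument. Its best value is open, as is the least entropy density among groups without 3-cycles. We have also treated only invariant vectors. For other characters of $G$, the projection is no longer a nonnegative combination of permutations, a property used in Theorem 2 and Lemma 5.
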